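# How far does an inequality constraint act in a feedback Stackelberg-Nash game? Sharp thresholds under aligned externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity methods for constrained linear-quadratic difference games use only the constraints that are active along a candidate trajectory. We study how far a change of active set must lie from that trajectory for the Riccati solution to remain the equilibrium. We consider two players without cross control weights, each of whom gains when the other moves the state toward a terminal change of active set. The change favors the follower, by however little. In any state dimension, for bounded decisions, a short time to go and a small sampling period, equilibria depart from the Riccati solution at a distance that grows at least at an explicit speed. This speed does not depend on the strength of the change, and it is exact for weak changes. For a scalar state and nondecreasing payoffs, we prove that an equilibrium exists and that it reaches a change of active set from every initial state above a threshold. For symmetric concave games with increasing running payoffs and a weak change, the limiting threshold is the state from which *three times* the Riccati feedback would reach the change. Finally, we give a Cournot duopoly whose Riccati trajectory decays geometrically, although every capacity level is reached in equilibrium when the horizon is long enough.

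## I. Introduction

Linear-quadratic (LQ) games are widely used because their feedback equilibria follow from Riccati recursions [2]. Applications also involve capacities, budgets and sign restrictions. Mohapatra, Reddy and Zaccour [1] include these through a quasi-hierarchical interaction. In each period a leader and a follower move the state in turn, and then play a constrained simultaneous game. They define the feedback Stackelberg-Nash (FSN) solution and propose to compute it from one linear complementarity problem (LCP).

This approach uses a principle of convex optimal control: a constraint matters only through its multiplier along the solution. The same principle lies behind the practice of solving an unconstrained game and checking the constraints afterwards. In this paper we show that it fails for feedback equilibria, and we determine by how much.

As an example, consider two firms that build a common stock. The Riccati solution raises the stock from $x_0$ to about $x_0+3$. At the terminal instant, a sign constraint is released if the stock exceeds $z$, which gives each firm a gain proportional to $\varepsilon$. If $z>x_0+3$ and the sampling period is small, the LCP has a unique solution, the Riccati trajectory. Yet for every $z<x_0+9$, every equilibrium ends at or above $z$ once the sampling period is small enough, however small $\varepsilon$ is. The constant $9$ is exact (Example IV.1).

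The mechanism is simple. A player who is close to $z$ makes a small extra effort to reach it. That effort gives the rival a first-order gain, whereas an extra effort has only a second-order cost. The rival therefore makes a larger extra effort one move earlier. The efforts grow until both players just break even, at a level that no longer depends on $\varepsilon$.

### A. Related literature

The LCP approach to constrained feedback equilibria is developed in [3] and [1]. Local equilibria are characterized by trajectory-wise optimality conditions in [4], [5]. An exact reformulation of the open-loop Stackelberg problem is given in [6], which leaves the feedback case open. A two-stage example in [7] shows that constraints can force discontinuous feedback Nash equilibria. To our knowledge, none of these works determines when a locally valid solution is the global equilibrium.

The closest idea is due to Admati and Perry [8]. In their game, partners contribute alternately to a project that pays only on completion, and the equilibrium is a chain of indifference thresholds. We show that a kink of arbitrarily small size creates such a chain on top of a Riccati solution, and we compute its speed. The amplification of small incentives through first-order gains and second-order costs is known for $\varepsilon$-equilibria [9], [10]. Step-function equilibria appear in [11]. Our scalar existence argument uses monotone selections, as in [12]. The wave structure of the Hamilton-Jacobi system of a differential game is studied in [14].

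### B. Contributions

All results concern games without cross control weights.

First, in any state dimension, we find the speed at which a terminal change of active set invades the region where the Riccati solution is valid (Theorem III.1). The result is local in time and state, and concerns bounded decisions and small sampling periods. It requires aligned externalities and a change that favors the follower.

Second, for a scalar state and nondecreasing payoffs, we remove the locality and the bound on decisions. We prove existence and a threshold structure (Theorem IV.1). We bound the limiting threshold by an ordinary differential equation, and show that the bound is exact under explicit concavity and slope conditions (Theorem IV.2).

Third, we treat a Cournot duopoly with a fixed sampling period and the same capacity at every instant (Theorem V.1).

Section II describes the model. Sections III, IV and V contain the three results, and Section VI concludes.

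**Notation:** A prime denotes transposition of a matrix or the derivative of a scalar function. The rival of player $i$ is $-i$. The closure of a set $D$ is $\bar D$. The letters $c$ and $C$, without indices, denote positive constants that may change from line to line.

## II. Preliminaries

### A. Dynamic game with inequality constraints

The state $x_k\in\mathbb R^n$ evolves according to
$$x_{k+1}=A_kx_k+B_k^1u_k^1+B_k^2u_k^2,\qquad k=0,\dots,K-1 .$$
The leader chooses $u_k^1\in\mathbb R^{m_1}$, and then the follower chooses $u_k^2\in\mathbb R^{m_2}$. At each $k\le K$ the players also choose $v_k^1,v_k^2$ simultaneously, with quadratic payoffs and affine constraints in $(x_k,v_k^1,v_k^2)$. We work with payoffs, that is, with the negatives of the costs in [1].

We assume that the simultaneous game has a unique equilibrium, continuous in the state. Let $\pi_k^i(x)$ be the resulting payoff, including the terms that depend on the state alone. In the *reduced game*, player $i$ maximizes
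$$J^i=\sum_{k=0}^K\pi_k^i(x_k)-\frac12\sum_{k=0}^{K-1}u_k^{i\prime}R_k^iu_k^i,\qquad R_k^i\succ0 .$$

### B. FSN solution and Riccati solution

We number the *nodes* of the reduced game by $j=0,\dots,N$, where $N=2K$. The state at node $2k$ is $y_{2k}=x_k$, and the leader moves there. The state at node $2k+1$ is $y_{2k+1}=A_kx_k+B_k^1u_k^1$, and the follower moves there. **Whenever a node $j$ is under discussion, $i$ denotes its mover.**

**Definition II.1.** An *FSN solution* assigns to each node $j<N$ and each state an action that maximizes the mover's remaining payoff, given the actions assigned downstream.

This is the backward recursion of [1, Theorem IV.1], except that the follower's maximizer need not be unique. Every FSN solution is a pure subgame perfect equilibrium (SPE) of the reduced game. Below, SPE always refers to the reduced game and allows dependence on the history.

Fix an active set at each instant. On the corresponding region, $\pi_k^i$ equals a quadratic polynomial $q_k^i$. The *reference game* has payoffs $q_k^i$ on all of $\mathbb R^n$. When its stage problems are strictly concave, backward induction gives its *Riccati solution*. We write $V_j^1,V_j^2$ for the quadratic values and $y_{j+1}=\gamma_j(y_j)$ for the affine transitions of this solution.

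### C. Sampled games

A *sampled game* has $h=T/K$, $t_k=kh$ and, for $k<K$,
$$A_k=I+hA(t_k),\quad B_k^i=hB^i(t_k),\quad R_k^i=hR^i(t_k),\quad \pi_k^i=h\pi^i(t_k,\cdot),\quad q_k^i=hq^i(t_k,\cdot).$$
Its terminal payoffs $\pi_T^i$ and $q_T^i$ do not depend on $h$. The functions $A$, $B^i$, $R^i\succ0$ and the coefficients of $q^i$ are twice continuously differentiable in $t$.

We assume that the feedback Nash system
$$\partial_tV^i+q^i+(\nabla V^i)'(Ax+B^1\phi^1+B^2\phi^2)-\tfrac12\phi^{i\prime}R^i\phi^i=0,\qquad \phi^i=(R^i)^{-1}B^{i\prime}\nabla V^i, \tag{1}$$
with $V^i(T,\cdot)=q_T^i$, has a solution on $[0,T]$ that is quadratic in $x$.

One period of the Riccati recursion is an Euler step for (1), up to $O(h^2)$. Hence the Riccati solution exists for small $h$. At nodes $2k$ and $2k+1$, the coefficients of its values and actions are within $O(h)$ of those of $V^i(t_k,\cdot)$ and $\phi^i(t_k,\cdot)$.

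## III. Speed of influence in any state dimension

We consider a sampled game whose terminal active set changes across the hyperplane $\nu'(x-\bar x)=0$. In this section $B^i$ and $R^i$ are evaluated at $T$, and $w^i:=\pi_T^i-q_T^i$.

**Assumption III.1.** There are a ball $\mathcal B$ centered at $\bar x$ and numbers $b_1,b_2,\varepsilon>0$ with the following properties.

1. For $i=1,2$ and all $t$, $\pi^i(t,\cdot)=q^i(t,\cdot)$ on $\mathcal B$.
2. (*Aligned externalities.*) For $i=1,2$, $(B^{-i})'\nabla q_T^i(\bar x)=b_i(B^{-i})'\nu\neq0$.
3. Let $x\in\mathcal B$ and $\sigma=\nu'(x-\bar x)$. If $\sigma\le0$, then $w^1(x)=w^2(x)=0$. If $\sigma\ge0$, then $w^1(x)\ge-b_1\sigma$ and $w^2(x)\ge\varepsilon b_2\sigma$.

When $m_1=m_2=1$, item 2 is only a sign condition. Define
$$\alpha_i=b_i\,\nu'B^i(R^i)^{-1}B^{i\prime}\nu,\qquad s_i=2\alpha_i^{2/3}\alpha_{-i}^{1/3},\qquad s=s_1+s_2,\qquad \mu_i=\frac13\Big(1+\frac{2s_i}{s_{-i}}\Big).$$
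These numbers satisfy
$$s_i^2=2\alpha_is_{-i},\qquad (1+\mu_{-i})s_i=2\mu_is_{-i},\qquad \mu_1s_2+\mu_2s_1=s. \tag{2}$$
We call the change of active set *weak* if $\mu_1w^1/b_1+\mu_2w^2/b_2\le\max\{\sigma,0\}$ on $\mathcal B$.

Fix a bound $M$. The set $\mathcal E_j(y)$ of *equilibrium paths* from state $y$ at node $j$ is understood in either of two senses.

- **(A)** It consists of the path generated by a given FSN solution whose actions on $\mathcal B$ have norm at most $M$.
- **(B)** Actions are restricted to norm at most $M$, and it consists of all SPE paths.

We use only the following properties.

- **(E1)** The sets $\mathcal E_j(y)$ are nonempty, and tails of equilibrium paths are equilibrium paths.
- **(E2)** Given an equilibrium path and any first action, some equilibrium continuation after that action gives the mover no more than the given path.
- **(E3)** Given any first action and any equilibrium continuation after it, some equilibrium path gives the mover at least as much.

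They are immediate in case (A). In case (B), the SPE paths are exactly those whose tail is an SPE path and which satisfy (E2). By backward induction and compactness, $\mathcal E_j$ has a closed graph. The pair of action and continuation that is best for the mover therefore exists, and it is an SPE path (cf. [13]). This gives (E1) and (E3).

Let $\tau_j=(N-j)h/2$ be the time to go. We label a state at node $j$ by
$$p=(\text{endpoint of the Riccati path from that state})-\bar x,$$
and we put $\ell(p)=\nu'p+|p|^2$. For small $p$, the number $-\ell(p)$ measures the margin by which the Riccati path misses the change of active set.

**Theorem III.1.** *Let Assumption III.1 hold, let $0<\eta<1$, and let $M$ be large enough. There are $r,\tau_0>0$, independent of $w^1,w^2$ and $\varepsilon$, with the following property. Let $0<\tau_1<\tau_0$ and let $h$ be small enough. Then, in both cases (A) and (B), at every node with $\tau_1\le\tau_j\le\tau_0$:*

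*(a) There is a state with $|p|<r$ and $\ell(p)\le-(1-\eta)s\tau_j$ from which some equilibrium path is not the Riccati path. Its first action differs from the Riccati action by a vector $d$ with $\nu'B^id\ge(1-\eta)s_i$.*

*(b) If the change is weak, the Riccati path is the only equilibrium path from every state with $|p|<r$ and $\ell(p)<-(1+\eta)s\tau_j$.*

*Proof.* Dividing player $i$'s payoff by $b_i$, we may assume $b_1=b_2=1$. Put $\hat d^i=(R^i)^{-1}B^{i\prime}\nu/\alpha_i$, so that $\nu'B^i\hat d^i=1$ and $\hat d^{i\prime}R^i\hat d^i=1/\alpha_i$. We take $M$ to exceed the norm of the Riccati actions on $\mathcal B$ by at least $\max_is_i|\hat d^i|$. Unless stated otherwise, constants do not depend on $h$, $j$, $w^1$, $w^2$, $\varepsilon$ or the equilibrium.

Let $4r$ be the radius of $\mathcal B$. The labeling is an affine bijection with $p=y-\bar x+O(\tau_j)$ on bounded sets. For small $\tau_0$, Riccati paths and equilibrium paths from $|p|<3r$ therefore stay in $\mathcal B$.

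For a path $\omega$, let $S^1(\omega),S^2(\omega)$ be its payoffs minus the Riccati values at its initial state. Suppose that $\omega$ starts at $p$ with a bounded deviation $d$ from the Riccati action, moves to $p^+$, and has tail $\omega^+$. Then
$$p^+=p+h\big(B^i+O(\tau_j)\big)d,\qquad S^i(\omega)=S^i(\omega^+)-\tfrac h2d'\big(R^i+O(\tau_j)\big)d, \tag{3}$$
where the matrices do not depend on $p$ or $d$. By Assumption III.1.2,
$$\begin{aligned}S^{-i}(\omega)-S^{-i}(\omega^+)&=h\nu'B^id+O\big(h|d|(\tau_j+|p|)\big),\\ \ell(p^+)-\ell(p)&=h\nu'B^id+O\big(h|d|(\tau_j+|p|)\big).\end{aligned}\tag{4}$$

Call a path *regular* if it is the Riccati path and $\nu'p<0$, and *irregular* otherwise. Regular paths from $|p|<3r$ have $S^1=S^2=0$. Let $D_j$ be the set of states at node $j$ that have an irregular equilibrium path, and put
$$f_j=\inf\{\ell(p):p\in D_j,\ |p|<r\},\qquad e_j=\min\Big\{1,\frac{f_{j+1}-f_j}{hs_i}\Big\}.$$
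Since $0\in D_j$, we have $f_j\le0$. Also $f_N=0$.

*Step 1: localization.* An irregular equilibrium path that moves to $|p^+|<3r$ has $p^+\in\bar D_{j+1}$. Otherwise, all equilibrium continuations after nearby actions would be regular. By (E2) and (3), $d$ would be a local minimizer of a positive definite form on a convex set containing $0$. Then $d=0$, and the path would be regular.

Each equilibrium move changes $p$ by at most $C_1h/2$, for some constant $C_1$. By backward induction, $\nu'p\ge-C_1|\nu|\tau_j$ for all $p\in\bar D_j$ with $|p|<3r-C_1\tau_j$. Each move changes $S^1$ and $S^2$ by $O(h)$. Assumption III.1.3 now gives a constant $C_0$ such that, for $p\in\bar D_j$, $|p|<r$, $\omega\in\mathcal E_j(p)$ and $m=1,2$,
$$\ell(p)\ge|p|^2-C_0\tau_j,\qquad S^m(\omega)+\ell(p)\ge|p|^2-C_0\tau_j. \tag{5}$$
If the change is weak, we also have
$$\mu_1S^1(\omega)+\mu_2S^2(\omega)-\ell(p)\le C_0\tau_j-|p|^2. \tag{6}$$

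Call $p$ *near* if $|p|^2\le2C_0\tau_j$. By (5), for $j<N$ the points that almost attain $f_j$ are near. At near points the errors in (4) are $O(h|d|\sqrt{\tau_j})$. For small $\tau_0$, all states within one bounded move of a near point have norm less than $r$.

*Step 2: three inequalities.* Let $\theta_j=C_2\sqrt{\tau_j}$, where $C_2$ is large enough to absorb the errors below. Take $\tau_0$ so small that $\theta:=C_2\sqrt{\tau_0}\le1/16$. We prove the following by backward induction, for $j<N$, $p\in\bar D_j$, $|p|<r$ and $\omega\in\mathcal E_j(p)$:
$$S^i(\omega)+\ell(p)\ge f_j, \tag{7}$$
$$S^{-i}(\omega)+\ell(p)\ge f_{j+1}-hs_i\theta_j\quad\text{if $\omega$ is irregular}, \tag{8}$$
$$e_j\ge2\theta_j. \tag{9}$$

Inequality (7) holds at $j=N$ if we regard player 1 as the mover there. To start (9), let $\sigma=\min\{\varepsilon\alpha_2/4,s_2/2\}$. Consider the state $p$ at node $N-1$ from which the deviation $\sigma\hat d^2$ leads to $0$. The deviation $2\sigma\hat d^2$ leads to $-p$ and gives the follower a surplus of at least
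$$h\varepsilon\sigma(1-O(h))-2h\sigma^2(1+O(h))/\alpha_2>0 .$$
By (E3), $p\in D_{N-1}$. Hence $e_{N-1}\ge\sigma/(2s_2)$, which gives (9) at $N-1$ for small $h$.

Now assume (9) at $j$, and all the inequalities at later nodes.

For (8), if $p$ is not near, the left side is nonnegative by (5). If $p$ is near, we use (4), Step 1, and (7) at node $j+1$, whose mover is $-i$:
$$S^{-i}(\omega)+\ell(p)\ge S^{-i}(\omega^+)+\ell(p^+)-hs_i\theta_j\ge f_{j+1}-hs_i\theta_j .$$

For (7), apply (E2) to the Riccati action. It gives $\tilde\omega\in\mathcal E_{j+1}(p)$ with $S^i(\omega)\ge S^i(\tilde\omega)$. If $j=N-1$ or $\tilde\omega$ is regular, then $S^i(\tilde\omega)\ge0$, and (7) follows from $\ell(p)\ge f_j$. Otherwise, (8) at $j+1$ and (9) at $j+1$ and $j$ give
$$S^i(\omega)+\ell(p)\ge f_{j+2}-hs_{-i}\theta_{j+1}\ge f_{j+1}\ge f_j .$$

For (9) at $j-1$, take an irregular equilibrium path $\omega$ from a point $p$ with $|p|<r$ and $\ell(p)<f_j+\zeta$. By (8),
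$$S^{-i}(\omega)\ge hs_i(e_j-\theta_j)-\zeta .$$
For $0\le\sigma\le s_{-i}$, let $\tilde p$ be the state at node $j-1$ from which the deviation $\sigma\hat d^{-i}$ leads to $p$. By (2) and (3), this deviation costs $(1+O(\tau_j))hs_i(\sigma/s_{-i})^2$. If that is less than $S^{-i}(\omega)$, then $\tilde p\in D_{j-1}$ by (E3). By (4), $\ell(p)-\ell(\tilde p)=h\sigma(1+O(\sqrt{\tau_j}))$. Letting $\zeta\to0$, we obtain
$$e_{j-1}\ge(1-\theta_j)\sqrt{e_j-\theta_j}. \tag{10}$$
Since $e_j\ge2\theta_j$ and $\theta_j\le1/16$, it follows that
$$e_{j-1}\ge\tfrac12\sqrt{e_j}\ge2\sqrt2\,\theta_j\ge2\theta_{j-1}.$$
This completes the induction.

*Step 3: proof of (a).* The bound $e_{j-1}\ge\frac12\sqrt{e_j}$ gives $e_j\ge1/8$ after a number of moves that depends on $\varepsilon$ but not on $h$. From then on, (10) gives
$$e_{j-1}\ge(1-\theta)\sqrt{(1-8\theta)e_j}.$$
The positive fixed point of this recursion is at least $1-10\theta$. So $e_j\ge1-11\theta$ at all but a bounded number of nodes.

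Take $11\theta\le\eta/2$. Summing over nodes gives
$$f_j\le-(1-\eta/2)s\tau_j+C(\varepsilon,\eta)h .$$
An irregular path from a point that almost attains $f_j$ has $\ell(p^+)\ge f_{j+1}$. By (4), its first deviation satisfies $\nu'B^id\ge(1-\eta)s_i$ when $\tau_0$ is small. This proves (a).

*Step 4: proof of (b).* Let $\Lambda_j$ be the supremum of the left side of (6) over $p\in\bar D_j$, $|p|<r$ and $\omega\in\mathcal E_j(p)$. Then $\Lambda_N=0$.

By (7)–(9), irregular paths from points that almost attain $f_j$ have almost nonnegative surpluses. The supremum over irregular paths is therefore at least $-f_j\ge0$. Regular paths contribute at most $-f_j$. Hence $\Lambda_j$ is the supremum over irregular paths, and $\Lambda_j\ge-f_j$.

By (6), points that are not near contribute at most $0\le\Lambda_{j+1}$. At a near point, put $\sigma=\nu'B^id$, so that $d'R^id\ge\sigma^2/\alpha_i$. By (3), (4) and Step 1,
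$$\Lambda_j\le\Lambda_{j+1}+h\max_\sigma\Big[(1+\mu_{-i})\sigma-\frac{\mu_i\sigma^2}{2\alpha_i}\Big]+Ch\sqrt{\tau_j}.$$
By (2), the maximum equals $\mu_is_{-i}$, and two consecutive maxima add up to $s$. Thus
$$-f_j\le s\tau_j+C\tau_j^{3/2}+Ch,$$
which proves (b). ∎

**Remark III.1.** Linearize (1) at $(T,\bar x)$ in the direction $\nu$. Relative to the Riccati flow, the characteristic speeds are $\pm\sqrt{\alpha_1\alpha_2}$. Since $s\ge4\sqrt{\alpha_1\alpha_2}$, the influence of the constraint travels at least four times as fast as the characteristics of the differential game.

**Remark III.2.** We do not claim that a solution of type (A) exists. Part (a) says that no such solution agrees with the Riccati solution throughout the stated region. In case (B), equilibria always exist.

## IV. Scalar games with nondecreasing payoffs

In this section, actions are unrestricted and the horizon is arbitrary.

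**Assumption IV.1.** We have $n=m_1=m_2=1$ and $A_k,B_k^i>0$. Each $\pi_k^i$ is nondecreasing and Lipschitz on $\mathbb R$, and equals $q_k^i$ on $(0,z_k)$. Here $0<z_k\le\infty$, $z_K<\infty$, and $q_K^1,q_K^2$ are not constant. The Riccati solution exists.

We index the data by nodes. At $j=2k$, put $a_j=A_k$, $P_j^m=\pi_k^m$, $Q_j^m=q_k^m$ and $Z_j=z_k$. At $j=2k+1$, put $a_j=1$, $P_j^m=Q_j^m=0$ and $Z_j=\infty$.

Moving from $x$ to $y$ costs the mover $\frac{\rho_j}2(y-a_jx)^2$, where $\rho_j=R_k^i/(B_k^i)^2$. With $\kappa_j=\rho_j-(V_{j+1}^i)''>0$, we have $\gamma_j'=\rho_ja_j/\kappa_j>0$ and
$$V_{j+1}^i(y)-\tfrac{\rho_j}2(y-a_jx)^2=V_j^i(x)-Q_j^i(x)-\tfrac{\kappa_j}2\big(y-\gamma_j(x)\big)^2. \tag{11}$$

### A. Existence and threshold structure

Put $W_N^m=\pi_K^m$. Going backward, let $g_j(x)$ be the largest maximizer in
$$W_j^i(x)=P_j^i(x)+\max_y\Big[W_{j+1}^i(y)-\tfrac{\rho_j}2(y-a_jx)^2\Big],$$
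and put $W_j^{-i}(x)=P_j^{-i}(x)+W_{j+1}^{-i}(g_j(x))$. Define
$$F_N=z_K,\qquad F_j=\min\big\{Z_j,\ \inf\{x>0:g_j(x)\ge F_{j+1}\}\big\},\qquad\delta_j=F_{j+1}-\gamma_j(F_j).$$

**Theorem IV.1.** *Let Assumption IV.1 hold.*

*(a) The maps $g_j$ are well defined and form an FSN solution. Outside a countable set of initial states, all SPE give the same payoffs.*

*(b) If $0<x_0<F_0$, every SPE follows the Riccati path, and $x_k<z_k$ for all $k$. If $x_0>F_0$, every SPE has $x_k\ge z_k$ for some $k$. One may take $k=K$ if $F_j<Z_j$ for all $j<N$.*

*(c) We have $F_{j+1}\ge a_jF_j$. If $F_j>0$, then $\delta_j\ge0$ and, for all $y$,*
$$W_{j+1}^i(y)-V_{j+1}^i(y)\le\tfrac{\kappa_j}2(y-F_{j+1}+\delta_j)^2. \tag{12}$$
*If $1\le j<N$, $F_{j-1}>0$ and $F_j<Z_j$, then*
$$\tfrac{\kappa_{j-1}}2\delta_{j-1}^2\ge V_{j+1}^{-i}(F_{j+1})-V_{j+1}^{-i}(F_{j+1}-\delta_j). \tag{13}$$

*Proof.* (a) Suppose that $W_{j+1}^1,W_{j+1}^2$ are nondecreasing, right-continuous and of at most linear growth. They are then upper semicontinuous, so a largest maximizer exists. Every maximizer is at least $a_jx$, and $g_j$ has at most linear growth.

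If $y$ is a maximizer at $x$ and $\tilde y$ is one at $\tilde x<x$, adding the two optimality inequalities gives $y\ge\tilde y$. Thus $g_j$ is nondecreasing. A decreasing limit of maximizers is a maximizer, so $g_j$ is right-continuous. The three properties therefore pass to $W_j^1,W_j^2$. The mover's value $W_j^i$ is continuous, because $W_j^i-P_j^i+\frac12\rho_ja_j^2x^2$ is finite and convex.

Next, consider any SPE and any history with state $x$ at node $j$. We claim that the mover receives $W_j^i(x)$ and the rival receives a payoff in $[W_j^{-i}(x-),W_j^{-i}(x)]$.

Assume this at node $j+1$. By moving slightly to the right of any $y$, the mover secures a continuation payoff of at least $W_{j+1}^i(y)$. So she receives $W_j^i(x)$. Moreover, she chooses a maximizer $y$, and her continuation payoff is exactly $W_{j+1}^i(y)$. The rival receives $P_j^{-i}(x)+W_{j+1}^{-i}(y)$, where $g_j(x-)\le y\le g_j(x)$. This proves the claim. A monotone function has countably many jumps, so (a) follows.

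(b) We show by backward induction that $W_j^m=V_j^m$ and $(V_j^m)'>0$ on $(0,F_j)$, for $m=1,2$. This holds at $N$. For $0<x<F_j$, every maximizer lies in $[a_jx,g_j(x)]\subset(0,F_{j+1})$. It is thus a local maximizer of (11), and it equals $\gamma_j(x)$. Hence $W_j^m=V_j^m$ on $(0,F_j)$. The derivatives are positive because
$$(V_j^i)'=(Q_j^i)'+a_j(V_{j+1}^i)'\circ\gamma_j,\qquad (V_j^{-i})'=(Q_j^{-i})'+\gamma_j'\,(V_{j+1}^{-i})'\circ\gamma_j .$$
This proves the first assertion.

Now let $x_0>F_0$ and follow an SPE path. All its states are positive. It suffices to show that $y_j\ge F_j$ and $F_j<Z_j$ imply $y_{j+1}\ge F_{j+1}$.

If $y_j>F_j$, then $y_{j+1}\ge g_j(\tilde x)\ge F_{j+1}$ for any $\tilde x\in(F_j,y_j)$. If $y_j=F_j$, then $j\ge1$, and $g_j(F_j)\ge F_{j+1}$ by right-continuity. By the proof of (a), the previous mover's continuation payoff is exactly $W_j^{-i}(F_j)$. Therefore
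$$W_{j+1}^{-i}(y_{j+1})=W_{j+1}^{-i}(g_j(F_j))\ge W_{j+1}^{-i}(F_{j+1}).$$
Since $W_{j+1}^{-i}$ is strictly increasing on $(0,F_{j+1})$, we get $y_{j+1}\ge F_{j+1}$.

(c) For $0<x<F_j$ we have $a_jx\le\gamma_j(x)<F_{j+1}$. Optimality at $x$ and (11) give
$$W_{j+1}^i(y)-V_{j+1}^i(y)\le\tfrac{\kappa_j}2(y-\gamma_j(x))^2 .$$
Letting $x\uparrow F_j$ proves everything up to (12).

If $0<F_j<Z_j$, then $W_{j+1}^{-i}(g_j(F_j))\ge V_{j+1}^{-i}(F_{j+1})$ by monotonicity. So $W_j^{-i}(F_j)-V_j^{-i}(F_j)$ is at least the right side of (13). Now apply (12) at node $j-1$ with $y=F_j$. ∎

### B. The threshold for small sampling periods

Consider a sampled game with $B^1=B^2\equiv1$. Where $\phi^1,\phi^2>0$, put $s_i(t,x)=2(\phi^i)^{2/3}(\phi^{-i})^{1/3}$, so that $s_i^2=2\phi^is_{-i}$. Let $\Phi$ solve
$$\dot\Phi=A\Phi+(\phi^1+\phi^2+s_1+s_2)(t,\Phi),\qquad\Phi(T)=z. \tag{14}$$
This equation involves only the reference game and the level $z$.

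**Assumption IV.2.** For small $h$, Assumption IV.1 holds with $z_K=z$ and $z_k=\bar z$ for $k<K$. The solution $\Phi$ exists on $[0,T]$ and satisfies $0<\Phi<\bar z$. We have $\phi^1(t,x),\phi^2(t,x)>0$ for $0<x\le\Phi(t)$. For some $\varepsilon>0$, $\pi_T^2(x)-q_T^2(x)\ge\varepsilon(x-z)$ on $[z,z+\varepsilon]$.

Let $c^i(t)=R^i(t)(\phi^i+s_i)(t,\Phi(t))$ be player $i$'s marginal cost along $\Phi$.

**Theorem IV.2.** *Let Assumption IV.2 hold.*

*(a) If $x_0>\Phi(0)$ and $h$ is small enough, every SPE has $x_K\ge z$.*

*(b) Suppose also that the running payoffs $\pi^m(t,\cdot)$ are concave on $(0,\infty)$, and that*
$$\frac{\dot c^i}{c^i}+A+\sum_{m=1}^2\frac{\partial_xq^m(t,\Phi)}{c^m}<0\quad\text{on }[0,T],\ i=1,2, \tag{15}$$
$$\sum_{m=1}^2\frac{\pi_T^m(x)-\pi_T^m(z)}{c^m(T)}\le x-z\quad\text{for }x\ge z. \tag{16}$$
*Then $F_0\to\Phi(0)$ as $h\to0$. In particular, if $0<x_0<\Phi(0)$ and $h$ is small enough, every SPE follows the Riccati path.*

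*Proof.* (a) For small $\eta>0$, let $\Phi_\eta$ solve (14) with $s_1+s_2$ multiplied by $1-\eta$ and with $\Phi_\eta(T)=z+\eta$. Then $\Phi_\eta\to\Phi$ uniformly as $\eta\to0$. We prove that, for small $h$,
$$F_{2k}\le\Phi_\eta(t_k)\quad\text{for all }k. \tag{17}$$
This gives $F_j<Z_j$ for $j<N$, so (a) follows from Theorem IV.1(b).

Suppose that $k$ is the largest index at which (17) fails. Since $F_{j+1}\ge(1-Ch)F_j$ and $F_N=z$, we have $K-k\ge c\eta/h$. For the same reason,
$$c\le F_j\le\Phi_\eta(jh/2)+Ch\qquad\text{for }j\ge2k .$$
Thus (13) applies for $2k<j<N$. On the states involved, $\phi^1,\phi^2$ lie between two positive constants.

Put $e_j=\min\{1,\delta_j/(hs_i(jh/2,F_j))\}$. Since $\kappa_j=R^i/h+O(1)$ and $(V_{j+1}^m)'=R^m\phi^m+O(h)$, inequality (13) gives $e_{j-1}\ge c\sqrt{e_j}$. Taking $j=N-1$ and $y=z+\varepsilon/(2\kappa_{N-1})$ in (12) gives $\delta_{N-1}\ge\varepsilon/(2\kappa_{N-1})$. Hence $e_j\ge e_*$ for all $j\ge2k$, with $e_*>0$ independent of $h$.

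Choose $L$ with $e_*^{2^{-L}}\ge1-\eta/3$. For small $h$, the nodes $2k,\dots,2k+L+2$ exist, and on them $F_j=\Phi_\eta(t_k)+O(Lh)$. On these nodes, (13) and the identity $s_{-i}^2=2\phi^{-i}s_i$ give the sharper bound
$$e_{j-1}\ge(1-O(Lh))\sqrt{e_j}.$$
It follows that $e_{2k},e_{2k+1}\ge1-\eta/2$. Applying $F_{j+1}=\gamma_j(F_j)+\delta_j$ twice, we get
$$F_{2k+2}\ge F_{2k}+h\big[A\Phi_\eta+\phi^1+\phi^2+(1-\tfrac\eta2)(s_1+s_2)\big]+O(h^2)>\Phi_\eta(t_{k+1}).$$
This contradicts the choice of $k$.

(b) Let $\Psi$ solve (14) with $s_1+s_2$ multiplied by $1+\eta$, and put $U^i(t)=(\phi^i+(1+\eta)s_i)(t,\Psi(t))$. With $k=\lfloor j/2\rfloor$, define
$$\xi_N=z,\qquad\xi_{j+1}=a_j\xi_j+hU^i(t_k),\qquad c_k^i=R^i(t_k)U^i(t_k)=\rho_j(\xi_{j+1}-a_j\xi_j).$$
Then $\xi_j=\Psi(t_k)+O(h)$. Take $\eta$ small and then $h$ small. We have $0<\xi_j<Z_j$ for $j<N$, and $c_{K-1}^m\ge c^m(T)$. By (15),
$$c_{k-1}^i\ge c_k^i\Big[a_{2k}+\sum_m\frac{(Q_{2k}^m)'(\xi_{2k})}{c_k^m}\Big],\qquad1\le k<K,\ i=1,2. \tag{18}$$

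Define reference payoffs by $\bar W_N^m=q_T^m(z)$ and
$$\bar W_j^i=V_j^i(\xi_j),\qquad\bar W_j^{-i}=Q_j^{-i}(\xi_j)+\bar W_{j+1}^{-i}.$$
We have $\xi_{j+1}-\gamma_j(\xi_j)=h(1+\eta)s_i+O(h^2)>0$. Hence
$$\tfrac{\kappa_j}2\big(\xi_{j+1}-\gamma_j(\xi_j)\big)^2=h(1+\eta)^2R^i\phi^is_{-i}+O(h^2).$$
The difference $\bar W_{j+1}^i-V_{j+1}^i(\xi_{j+1})$ is smaller than this. It is $0$ for $j=N-1$, and $h(1+\eta)R^i\phi^is_{-i}+O(h^2)$ otherwise. By (11),
$$\bar W_{j+1}^i-\tfrac{\rho_j}2(\xi_{j+1}-a_jx)^2<V_j^i(x)-Q_j^i(x)\qquad\text{for }x\le\xi_j. \tag{19}$$

Write $\Delta_j^m=W_j^m-\bar W_j^m$. We prove by backward induction that $F_j\ge\xi_j$ and that, for $j\ge1$ and $x\ge F_j$,
$$\Delta_j^1(x),\Delta_j^2(x)\ge0,\qquad\sum_m\frac{\Delta_j^m(x)}{c^m_{\lfloor(j-1)/2\rfloor}}\le x-\xi_j. \tag{20}$$
At $j=N$ this follows from (16). Assume it at $j+1$, and let $k=\lfloor j/2\rfloor$.

Let $0<x<\xi_j$. For $y\ge F_{j+1}$, (20) gives $\Delta_{j+1}^i(y)\le c_k^i(y-\xi_{j+1})$. Moving to $y$ rather than to $\xi_{j+1}$ costs at least $c_k^i(y-\xi_{j+1})$ more. By (19), every such $y$ yields less than $V_j^i(x)-Q_j^i(x)$.

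That amount is attained at $\gamma_j(x)$, because $\gamma_j(x)\in(0,F_{j+1})$. Here positivity follows from $(V_{j+1}^i)'(0)\ge0$. So $g_j(x)<F_{j+1}$, and therefore $F_j\ge\xi_j$.

Now let $x\ge F_j$ and $y=g_j(x)$. By (17), $F_j<Z_j$, so $y\ge F_{j+1}$. Monotonicity gives $\Delta_j^i(x)\ge0$. The definition of $\bar W_j^{-i}$ gives
$$\Delta_j^{-i}(x)=P_j^{-i}(x)-P_j^{-i}(\xi_j)+\Delta_{j+1}^{-i}(y)\ge0 .$$
Inequality (19) at $\xi_j$ and convexity of the moving cost give
$$\Delta_j^i(x)\le P_j^i(x)-P_j^i(\xi_j)+\Delta_{j+1}^i(y)-c_k^i\big[y-\xi_{j+1}-a_j(x-\xi_j)\big].$$
Divide these two relations by $c_k^{-i}$ and $c_k^i$ and add them. By (20) at $j+1$ and concavity of $P_j^m$,
$$\sum_m\frac{\Delta_j^m(x)}{c_k^m}\le\Big[a_j+\sum_m\frac{(Q_j^m)'(\xi_j)}{c_k^m}\Big](x-\xi_j).$$
For odd $j$ the bracket equals $1$, and for even $j\ge2$ we use (18). In both cases (20) follows.

Thus $\liminf_{h\to0}F_0\ge\Psi(0)$. Letting $\eta\to0$ and using (17) completes the proof. ∎

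**Corollary IV.1.** *Let Assumption IV.2 hold, and let the reference game be symmetric, with concave $q(t,\cdot)$ and $q_T$. Suppose that each $\pi^m(t,\cdot)$ is concave on $(0,\infty)$, that $\partial_xq>0$ along $\Phi$, and that each $\pi_T^m$ has slope at most $\frac32q_T'(z)$ to the right of $z$. Then $F_0\to\Phi(0)$, and $\Phi$ is the trajectory ending at $z$ along which each player uses three times the feedback $\phi$.*

*Proof.* By symmetry, $s_i=2\phi$ and $c^i=3V_x$. This gives (16). Differentiating (1) in $x$ and using (14), we find
$$\frac d{dt}V_x(t,\Phi)=-q_x-AV_x+\frac{3V_xV_{xx}}R .$$
The left side of (15) is therefore $(-q_x+9V_xV_{xx}/R)/(3V_x)$.

The function $V_{xx}$ solves $-\dot V_{xx}=q_{xx}+(2A+3V_{xx}/R)V_{xx}$, with $q_{xx}\le0$ and $V_{xx}(T)\le0$. Hence $V_{xx}\le0$, and (15) holds. ∎

**Example IV.1.** Let $T=1$, $A=0$, $R^i=1$, $\pi^i(t,x)=x$, $z>9$ and $0<\varepsilon\le1/4$. At the terminal instant, player $i$ chooses $v^i\in[0,1]$ and receives
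$$x+\varepsilon\big[(x-z)v^i-\tfrac12(v^i)^2+v^{-i}\big].$$
The earlier simultaneous games are trivial, say $v^i\in[0,1]$ with payoff $-\frac12(v^i)^2$.

The terminal equilibrium decision is the projection of $x-z$ onto $[0,1]$. So $\pi_T^i$ has slope $1$ to the left of $z$, and slope in $[1+\varepsilon,1+2\varepsilon]$ to the right. Here $\phi=2-t$, the Riccati path ends at $x_0+3+O(h)$, and $\Phi(0)=z-9$. Corollary IV.1 applies.

Let $z-9<x_0<z-3$ and let $h$ be small. The LCP of [1] treats the terminal decisions $v^1,v^2$ as parameters. They shift the Riccati endpoint by $\varepsilon(v^1+v^2)$, and each must equal the projection of $x_K-z$ onto $[0,1]$. This fixed-point problem is a contraction. Its only solution is $v^1=v^2=0$, which gives the Riccati path.

By Theorem IV.2(a), no FSN solution generates that path. Hence [1, Theorem V.2] does not hold for the recursion in Definition II.1. Near the Riccati path, the reduced game coincides with the reference game. So no optimality condition that is local to the trajectory can detect the failure.

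## V. Illustration: a duopoly with a distant capacity

We now keep the period fixed and impose the same constraint at every instant. Two firms invest sequentially in the size $x_k$ of their market:
$$x_{k+1}=(1-\lambda h)x_k+u_k^1+u_k^2 .$$
At each instant they choose outputs $v^i\in[0,z/3]$ and earn $\frac92v^i(x-v^1-v^2)$. The Cournot profit is
$$\pi(x)=\begin{cases}0,&x\le0,\\ x^2/2,&0\le x\le z,\\ \tfrac32zx-z^2,&x\ge z.\end{cases}$$
The firms produce at capacity exactly when $x\ge z$. Firm $i$ maximizes
$$J^i=(1-\beta)\sum_{k<K}\beta^k\pi(x_k)+\beta^K\pi(x_K)-\frac1{2h}\sum_{k<K}\beta^{k+1}(u_k^i)^2 .$$
The reference game has profit $x^2/2$.

**Theorem V.1.** *Let $1/10\le\beta<1$ and $2<\lambda\le2.9$, and fix $h>0$ small enough in terms of $\beta$ and $\lambda$. The following statements hold for all $0<x_0<z$.*

*(a) For every horizon, the Riccati path satisfies $0<x_k\le(1-(\lambda-2)h/2)^kx_0$.*

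*(b) If $K>(25/h)\log(z/x_0)$, then in every SPE both firms produce at capacity at instant $K$.*

*(c) If $z>C\beta^{-K/2}x_0$, where $C$ depends only on $\beta$, then every SPE follows the Riccati path.*

*Proof.* (a) Write $V_{2k}^i=\frac12\beta^kS_k^ix^2$, so that $S_K^i=1$. Put $G_2=(1-hS_{k+1}^2)^{-1}$ and $G_1=(1-hS_{k+1}^1G_2^2)^{-1}$. The Riccati path satisfies $x_{k+1}=(1-\lambda h)G_1G_2x_k$, and
$$S_k^1=1-\beta+\beta(1-\lambda h)^2G_1G_2^2S_{k+1}^1,\qquad S_k^2=1-\beta+\beta(1-\lambda h)^2G_1^2G_2S_{k+1}^2 .$$
Since $\beta<1$, induction gives $S_k^i=1+O(h)$, uniformly in $k$ and $K$. The Riccati solution therefore exists, and its factor per period is $1-(\lambda-2)h+O(h^2)$.

(b) Assumption IV.1 holds with $z_k=z$. If some $F_j$ vanishes, so do all earlier ones. We may thus restrict attention to nodes with $F_j>0$, and put $\vartheta_j=\delta_j/F_{j+1}\in[0,1)$.

Apply (12) at node $N-1$ with $y=z+\sigma$ and $\sigma=hz/4$. It gives $h\sigma(z-\sigma)\le(\sigma+\delta_{N-1})^2$, and so $\vartheta_{N-1}\ge0.249h$.

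We have $(1-\vartheta_j)F_{j+1}=\gamma_j(F_j)=(1+O(h))F_j$ and $(1-\vartheta)^{-2}-1\ge2\vartheta$. Inequality (13) therefore gives
$$\vartheta_{2k}^2\ge(2-O(h))h\,\vartheta_{2k+1},\qquad\vartheta_{2k-1}^2\ge(2-O(h))\beta h\,\vartheta_{2k},$$
the second provided that $F_{2k}<z$.

Suppose that $\vartheta_{2k+1}\ge0.249h$. Then $\vartheta_{2k}\ge0.7h$, and
$$\frac{F_{2k}}{F_{2k+2}}=\frac{(1-\vartheta_{2k})(1-\vartheta_{2k+1})}{1-(\lambda-2)h+O(h^2)}\le1-\frac h{25}.$$
In particular $F_{2k}<z$, so $\vartheta_{2k-1}\ge0.249h$. By induction, $F_0\le ze^{-hK/25}$ and $F_j<Z_j$ for all $j<N$. Theorem IV.1(b) gives $x_K\ge z$.

(c) Let $X^2=\sum_{k\le K}\beta^kx_k^2$ and $U^2=\sum_{k<K}\beta^{k+1}(u_k^1+u_k^2)^2$. Equilibrium payoffs are nonnegative, because a firm may choose never to invest. Since $\pi(x)\le x^2$,
$$0\le J^1+J^2\le2X^2-\frac{U^2}{4h}.$$
The dynamics give $(1-\sqrt\beta)X\le x_0+U$. For small $h$ it follows that $X\le2x_0/(1-\sqrt\beta)$.

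Take $C=4/(1-\sqrt\beta)$. Then no equilibrium from $2x_0$ reaches $z$. By Theorem IV.1(b), $x_0<2x_0\le F_0$, so every SPE from $x_0$ follows the Riccati path. ∎

Thus a large capacity is irrelevant for a fixed horizon. Every fixed capacity, however, is reached once the horizon exceeds a multiple of $\log(z/x_0)$.

## VI. Conclusions

Under aligned externalities, a terminal change of active set that favors the follower affects equilibria at a distance that does not shrink with its strength, provided that the sampling period is small. For weak changes and bounded decisions, we found this distance to first order in the time to go, in any state dimension. For scalar games with nondecreasing payoffs we proved existence and bounded the distance over the whole horizon. The bound is exact for concave running payoffs under (15) and (16). A solution of a complementarity reformulation therefore needs a global check before it can be called a feedback equilibrium.

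Several questions remain open. We have not treated changes of active set that harm the follower, externalities that are not aligned, or cross control weights. The exact threshold when (15) fails is also unknown, as is the limiting trajectory from initial states above the threshold.
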